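\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{ass}[theo]{Assumption}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}

\title[A short proof of stability with inhibition]{A short proof of the Raad--L\"ocherbach stability theorem for Hawkes processes with inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Raad and L\"ocherbach proved that a Hawkes process with exponential memory, made of one excitatory and one inhibitory population, is positive Harris recurrent and exponentially ergodic under three balance inequalities and a non-degeneracy condition. We give a short proof of their theorem. The Lyapunov estimate is reduced to four one-line sign checks on linear forms, and one $2\times2$ determinant gives a Doeblin bound on every bounded set. A variant of the sign checks shows that two of the three balance inequalities can be dropped.
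\end{abstract}

\maketitle

\section{Introduction and main result}

We study the network of \cite{RL}, which has $N_+\geq1$ excitatory units and $N_-\geq 1$ inhibitory units. Its parameters are leakage rates $\nu_+,\nu_->0$, baseline rates $a^i_\pm>0$, and weights
$$c_{++}\geq0,\qquad c_{+-}\geq0,\qquad c_{-+}\le0,\qquad c_{--}\le0 .$$
Write $u^+=\max(u,0)$. Unit $i$ of population $\pm$ is a counting process $Z^i_\pm$ with intensity $a^i_\pm+(X_\pm(t-))^+$. Distinct units are driven by independent Poisson random measures, and
\begin{align*}
dX_+(t)&=-\nu_+X_+(t)\,dt+\frac{c_{++}}{N_+}\sum_{i=1}^{N_+}dZ^i_+(t)+\frac{c_{-+}}{N_-}\sum_{j=1}^{N_-}dZ^j_-(t),\\
dX_-(t)&=-\nu_-X_-(t)\,dt+\frac{c_{+-}}{N_+}\sum_{i=1}^{N_+}dZ^i_+(t)+\frac{c_{--}}{N_-}\sum_{j=1}^{N_-}dZ^j_-(t).
\end{align*}
Thus $X=(X_+,X_-)$ is a Markov process on $\R^2$. From a state $z=(x,y)$ it follows the linear flow $\varphi_t(z)=(e^{-\nu_+t}x,e^{-\nu_-t}y)$, and it jumps by
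$$v_+=\frac{(c_{++},c_{+-})}{N_+}\qquad\text{or}\qquad v_-=\frac{(c_{-+},c_{--})}{N_-}$$
at the respective rates $\lambda_+(z)=a_++N_+x^+$ and $\lambda_-(z)=a_-+N_-y^+$, where $a_\pm=\sum_ia^i_\pm>0$. Its generator acts on $C^1$ functions by
\begin{equation}\label{eq:gen}
Ag(z)=-\nu_+x\,\partial_xg(z)-\nu_-y\,\partial_yg(z)+\sum_{\pm}\lambda_\pm(z)\,[g(z+v_\pm)-g(z)].
\end{equation}
The flow decreases the Euclidean norm. So, as long as at most $n$ jumps have occurred,
\begin{equation}\label{eq:apriori}
|X(t)|\le|X(0)|+n\max(|v_+|,|v_-|).
\end{equation}
The total jump rate is then $O(n)$, and comparison with a linear birth process rules out explosion.

The standard stability criterion, due to Br\'emaud and Massouli\'e \cite{BM}, is a spectral radius condition on the absolute values of the weights. It therefore treats inhibition as if it were excitation. Raad and L\"ocherbach \cite{RL} obtained stability of the present model under conditions that use the signs. Their proof, the only one we know, expands $AV$ for a function $V$ given by a different quadratic form in each quadrant, and treats separately the strips from which a jump can cross an axis. Their Doeblin bound has two cases, and for $\nu_+\neq\nu_-$ it rests on a result of Clinet and Yoshida \cite{CY} for an auxiliary process in $\R^4$. They conclude by regeneration, the Feller property and the theory of petite sets. More recently, for a related model with unit leakage rates, Baeumer and Kresin \cite[Theorem 6.1]{BK} showed that an invariant probability exists when all solutions of the fluid equation tend to zero. They do not address uniqueness or convergence.

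This note gives a shorter proof of the theorem of \cite{RL}. The main observation is that there is an ordered list of four linear forms such that, at every nonzero state, the first form which is positive is decreasing under the large-scale drift. A weighted sum of their squared positive parts is then a Lyapunov function. No quadratic form has to be expanded, and jumps across the axes need no special care. We then prove one Doeblin bound, for equal and unequal leakage rates, directly on arbitrary bounded sets. As a result, the only ergodic theorem we need is that of Harris, in the elementary version of \cite{HM}.

We keep the notation $c^*_{++}=c_{++}-\nu_+$ and $c^*_{--}=c_{--}-\nu_-$, and the two hypotheses of \cite{RL}.

\begin{ass}\label{ass:balance}
The parameters satisfy
\begin{align}
c^*_{++}+c^*_{--}&<0,\label{eq:a1}\\
(c^*_{++}-c^*_{--})^2&<4c_{+-}|c_{-+}|,\label{eq:a2}\\
c^*_{++}-c^*_{--}&>0.\label{eq:a3}
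\end{align}
\end{ass}

Note that \eqref{eq:a2} forces $c_{+-}>0>c_{-+}$. The weights $c_{++}$ and $c_{--}$ are allowed to vanish.

\begin{ass}\label{ass:nondeg}
If $\nu_+=\nu_-$, then $v_+$ and $v_-$ are linearly independent.
\end{ass}

Let $(P_t)$ be the semigroup of $X$, and let $\|\mu_1-\mu_2\|_V=\sup_{|g|\le V}|\mu_1(g)-\mu_2(g)|$. Recall that $X$ is \emph{positive Harris recurrent} if it has an invariant probability measure $\mu$ such that $\int_0^\infty\ind_E(X(t))\,dt=\infty$ holds $\PP_z$-almost surely, for every $z$ and every Borel set $E$ with $\mu(E)>0$. The following is \cite[Theorem 1.3]{RL}.

\begin{theo}\label{theo:main}
Suppose that Assumptions \ref{ass:balance} and \ref{ass:nondeg} hold.

1) The process $X$ is positive Harris recurrent. Its invariant probability measure $\mu$ is unique and has a nonzero absolutely continuous part with respect to Lebesgue measure.

2) There are a function $V:\R^2\to[1,\infty)$, tending to infinity as $|z|\to\infty$, and constants $c_1,c_2>0$ such that
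\begin{equation}\label{eq:main}
\|P_t(z,\cdot)-\mu\|_V\le c_1V(z)e^{-c_2t},\qquad z\in\R^2,\ t\geq0 .
\end{equation}
\end{theo}

Our $V$ lies between two positive multiples of $1+|z|^2$, so it has the same growth as the Lyapunov function of \cite{RL}.

\begin{rem}\label{rem:ext}
The conclusions of Theorem \ref{theo:main} hold under \eqref{eq:a2} and Assumption \ref{ass:nondeg} alone. This only requires a longer list of linear forms, which is given at the end of the note.
\end{rem}

\section{Proof of Theorem \ref{theo:main}}

\subsection{A Lyapunov function from four linear forms}

Leaving out the baseline rates, the mean drift of $X$ is the vector field
$$F(x,y)=\big(-\nu_+x+c_{++}x^++c_{-+}y^+,\ -\nu_-y+c_{+-}x^++c_{--}y^+\big).$$
More precisely, \eqref{eq:gen} gives, for every linear form $\ell$,
\begin{equation}\label{eq:linear}
A\ell(z)=\ell(F(z))+\ell(a_+v_++a_-v_-).
\end{equation}
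Define $\sigma$ and $\theta$ by $c^*_{++}=\sigma+\theta$ and $c^*_{--}=\sigma-\theta$. Assumption \ref{ass:balance} then reads
$$\sigma<0,\qquad \Delta:=c_{+-}|c_{-+}|-\theta^2>0,\qquad\theta>0 .$$
Our four forms are
$$\ell_1(z)=-y,\qquad\ell_2(z)=c_{+-}x-\theta y,\qquad\ell_3(z)=y,\qquad\ell_4(z)=-x .$$
Their order follows a burst of activity. First $X_-$ recovers from negative values, then it catches up with $X_+$, then it decays, and finally $X_+$ recovers from the inhibition it has received.

\begin{lem}\label{lem:sign}
Under Assumption \ref{ass:balance}, for each $z\neq0$ there is an index $k$ with $\ell_k(z)>0$. The smallest such index satisfies $\ell_k(F(z))<0$.
\end{lem}

\begin{proof}
If no form is positive at $z$, then $\ell_1,\ell_3$ give $y=0$, and then $\ell_2,\ell_4$ give $x=0$. Otherwise, let $k$ be the smallest index with $\ell_k(z)>0$. Each line below records what this says about $z$, and the resulting sign.
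$$
\begin{array}{lll}
k=1: & y<0, & \ell_1(F(z))=\nu_-y-c_{+-}x^+<0;\\[3pt]
k=2: & y\geq0,\ x>0, & \ell_2(F(z))=\sigma\ell_2(z)-\Delta y<0;\\[3pt]
k=3: & y>0,\ c_{+-}x^+\le\theta y,\quad & \ell_3(F(z))=c_{+-}x^++(\sigma-\theta)y\le\sigma y<0;\\[3pt]
k=4: & y=0,\ x<0, & \ell_4(F(z))=\nu_+x<0 .
\end{array}
$$
The second line uses $F(z)=\big((\sigma+\theta)x+c_{-+}y,\ c_{+-}x+(\sigma-\theta)y\big)$ for $x,y\geq0$.
\end{proof}

We now add up the squared positive parts, giving each form enough weight to dominate the later ones. This way of choosing weights is borrowed from Matrosov-type theorems in control theory, see \cite{LPPT}.

\begin{prop}\label{prop:lyap}
Under Assumption \ref{ass:balance}, there are positive constants $w_1,\dots,w_4,\kappa,K$ such that
$$V(z)=1+\sum_{k=1}^4w_k\big(\ell_k(z)^+\big)^2$$
lies between two positive multiples of $1+|z|^2$ and satisfies
\begin{equation}\label{eq:drift}
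P_tV\le e^{-\kappa t}V+K,\qquad t\geq0 .
\end{equation}
\end{prop}

\begin{proof}
{\bf Part 1: the weights.} Consider the continuous functions and compact sets
$$f_k(z)=\ell_k(z)^+\,\ell_k(F(z)),\qquad S_k=\{z:|z|=1,\ \ell_j(z)\le0\text{ for all }j<k\}.$$
We have $f_k=0$ on $S_{k+1}$. By Lemma \ref{lem:sign}, $f_k<0$ on $S_k\setminus S_{k+1}$, and $S_5=\emptyset$.

We choose $w_4,\dots,w_1$ in turn so that $g_k=\sum_{j\geq k}w_jf_j$ is negative on $S_k$, starting from $g_5=0$. Suppose that $g_{k+1}<0$ on $S_{k+1}$. The compact set $S_k\cap\{g_{k+1}\geq0\}$ does not meet $S_{k+1}$, so $f_k$ is negative on it. Hence so is $g_k=w_kf_k+g_{k+1}$, for $w_k>0$ large enough. On the rest of $S_k$ we have $f_k\le0$ and $g_{k+1}<0$, so $g_k<0$ there too.

On the unit circle $S_1$ we now have $g_1<0$, and also $V-1>0$ since $S_5=\emptyset$. Both functions are continuous and positively homogeneous of degree two. Therefore $V$ is comparable to $1+|z|^2$, and $g_1\le-\kappa(V-1)$ on $\R^2$ for some $\kappa>0$.

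{\bf Part 2: the jumps.} The function $u\mapsto(u^+)^2$ is $C^1$, and
$$((u+h)^+)^2\le(u^++h)^2=(u^+)^2+2u^+h+h^2,\qquad u,h\in\R .$$
So every linear form $\ell$ satisfies $A[(\ell^+)^2]\le2\ell^+A\ell+\sum_\pm\lambda_\pm\,\ell(v_\pm)^2$ on all of $\R^2$. By \eqref{eq:linear} and the linear growth of $\lambda_\pm$, there are constants $C,K>0$ with
$$AV(z)\le2g_1(z)+C(1+|z|)\le-\kappa V(z)+\kappa K .$$
Let $\tau_n$ be the $n$th jump time. The process stopped at $\tau_n$ is bounded by \eqref{eq:apriori}, and Dynkin's formula gives
$$\E_z\big[e^{\kappa(t\wedge\tau_n)}V(X(t\wedge\tau_n))\big]\le V(z)+Ke^{\kappa t}.$$
Letting $n\to\infty$ and using Fatou's lemma, we obtain \eqref{eq:drift}.
\end{proof}

\subsection{A Doeblin bound on bounded sets}

We keep only the paths with one jump of each type, as \cite{RL} does when $\nu_+=\nu_-$. Using jump times as coordinates is a standard device, see also \cite{CY,DLO}.

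\begin{prop}\label{prop:doeblin}
Suppose that $c_{+-}c_{-+}\neq0$ and that Assumption \ref{ass:nondeg} holds. There is a disc in $\R^2$ whose uniform distribution $\eta$ has the following property. For every bounded set $H\subset\R^2$ and every sufficiently large $T$, there is $\beta\in(0,1)$ such that
$$P_T(z,\cdot)\geq\beta\eta\qquad\text{for all }z\in H .$$
\end{prop}

\begin{proof}
The map $\Phi(s,t)=\varphi_s(v_+)+\varphi_t(v_-)$ has Jacobian determinant
$$\frac{\nu_+\nu_-}{N_+N_-}\,e^{-\nu_+s-\nu_-t}\Big(c_{++}c_{--}-c_{+-}c_{-+}\,e^{(\nu_+-\nu_-)(s-t)}\Big).$$
The bracket is nonconstant if $\nu_+\neq\nu_-$, and is a nonzero constant otherwise, by Assumption \ref{ass:nondeg}. So it is nonzero somewhere in $(0,\infty)^2$. By the inverse function theorem, $\Phi$ maps some bounded open set $U\subset(0,\infty)^2$ diffeomorphically onto a disc $B_{2r}(z_0)$. Let $J$ bound the absolute value of the determinant on $U$, and let $\eta$ be uniform on $B_r(z_0)$.

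Take any $T$ so large that $U\subset(0,T)^2$ and $|\varphi_T(z)|\le r$ for all $z\in H$. Start from $z\in H$ and consider the paths with exactly two jumps in $[0,T]$, an excitatory one at time $T-s$ and an inhibitory one at time $T-t$. Such a path ends at $\varphi_T(z)+\Phi(s,t)$. By \eqref{eq:apriori}, its total jump rate stays below a constant $L=L(H)$. The density of $(s,t)$ on this event is the product of the rates of the two jumps and of $\exp(-\int_0^T(\lambda_++\lambda_-)(X(u))\,du)$, so it is at least $b:=a_+a_-e^{-LT}$. For every Borel set $E$, a change of variables now gives
\begin{align*}
P_T(z,E)&\geq b\int_U\ind_E\big(\varphi_T(z)+\Phi(s,t)\big)\,ds\,dt\\
&\geq\frac bJ\,\Leb\big(E\cap B_{2r}(z_0+\varphi_T(z))\big)\geq\frac bJ\,\Leb\big(E\cap B_r(z_0)\big).\qedhere
\end{align*}
\end{proof}

\subsection{Conclusion}

We use Harris' theorem in the following form.

\begin{theo}[{\cite[Theorems 1.2 and 3.2]{HM}}]\label{theo:HM}
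Let $P$ be a Markov kernel and $V\geq1$ a finite measurable function with $PV\le\gamma V+K$, where $\gamma\in(0,1)$ and $K\geq0$. Suppose that there are $R>2K/(1-\gamma)$, $\beta\in(0,1)$ and a probability measure $\eta$ such that $P(z,\cdot)\geq\beta\eta$ whenever $V(z)\le R$. Then $P$ has a unique invariant probability measure $\mu$. Moreover $\mu(V)<\infty$, and there are $C>0$ and $\rho\in(0,1)$ such that $\|P^n(z,\cdot)-\mu\|_V\le C\rho^nV(z)$ for all $z$ and $n\geq 0$.
\end{theo}

\begin{proof}[Proof of Theorem \ref{theo:main}]
We begin with 2). Take $V,\kappa,K$ from Proposition \ref{prop:lyap}. Apply Proposition \ref{prop:doeblin} to the bounded set $\{V\le5K\}$, with $T$ so large that also $e^{-\kappa T}\le1/2$. Then Theorem \ref{theo:HM} applies to $P_T$, with $\gamma=1/2$ and $R=5K$, and provides $\mu$, $C$ and $\rho$. For each $s\geq 0$ the measure $\mu P_s$ is $P_T$-invariant, so it equals $\mu$. Thus $\mu$ is the unique invariant probability measure of $X$.

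Let $|g|\le V$ and $t=nT+s$ with $0\le s<T$. By \eqref{eq:drift} we have $|P_sg|\le(1+K)V$, so
$$|P_tg(z)-\mu(g)|=|P_{nT}(P_sg)(z)-\mu(P_sg)|\le(1+K)\,C\rho^{\,t/T-1}V(z).$$
This is \eqref{eq:main}.

We turn to 1). Applying Proposition \ref{prop:doeblin} to a disc $H$ with $\mu(H)>0$ gives $T'$ and $\beta'>0$ with $\mu=\mu P_{T'}\geq\beta'\mu(H)\eta$. So $\mu$ has a nonzero absolutely continuous part.

Finally, let $\mu(E)>0$ and $g=\ind_E-\mu(E)$. For $s\le u$, the Markov property, \eqref{eq:main} and \eqref{eq:drift} give
$$\big|\E_z[g(X(s))\,g(X(u))]\big|\le c_1(1+K)V(z)\,e^{-c_2(u-s)} .$$
Integrating over $s$ and $u$, we see that $t^{-1}\int_0^t\ind_E(X(s))\,ds\to\mu(E)$ in $L^2(\PP_z)$, hence almost surely along a subsequence. The total time spent in $E$ is therefore infinite $\PP_z$-almost surely, for every $z$.
\end{proof}

It remains to justify the extension announced in the introduction, which the proof above does not use. For deterministic two-cell threshold networks, boundedness in the presence of unstable modes is a known phenomenon, see \cite{TTZ}.

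\begin{proof}[Proof of Remark \ref{rem:ext}]
Inequalities \eqref{eq:a1} and \eqref{eq:a3} were used only in Lemma \ref{lem:sign}, and the proof of Proposition \ref{prop:lyap} works for any finite list of linear forms with the property stated in that lemma. So it is enough to find such a list under \eqref{eq:a2}.

By \eqref{eq:a2}, the polynomial $q(r)=|c_{-+}|r^2-(c^*_{++}-c^*_{--})r+c_{+-}$ has a minimum $q_0>0$ on $\R$. Choose $h>0$ with $hc_{++}<q_0$. Since $c^*_{--}<0$, there is an integer $n\geq1$ with $c_{+-}/(nh)+c^*_{--}<0$. Take the list
$$-y,\quad hx-y,\quad2hx-y,\quad\dots,\quad nhx-y,\quad y,\quad-x .$$
At each $z\neq0$ some form is positive. Let $\ell$ be the first one. The cases $\ell=-y$ and $\ell=-x$ are as in Lemma \ref{lem:sign}. If $\ell=y$, then $x^+\le y/(nh)$, so $\ell(F(z))=c_{+-}x^++c^*_{--}y<0$. If $\ell=jhx-y$ with $1\le j\le n$, then $(j-1)hx\le y<jhx$. Hence $x>0$, the ratio $r=y/x$ is nonnegative, $0<jh-r\le h$, and
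\[\ell(F(z))=x\big[(jh-r)(c^*_{++}+c_{-+}r)-q(r)\big]\le x\,(hc_{++}-q_0)<0 .\qedhere\]
\end{proof}

\end{document}
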